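# Attracting Half-Turn Errors in Adaptive Geometric Tracking Controls on SO(3), and an Almost-Global Redesign

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the standard geometric adaptive controller for a rigid body with unknown inertia does not track almost globally. For every inertia matrix and all positive gains, there is a smooth command with periodic angular velocity under which an open set of initial states converges exponentially to an attitude error of 180°. The inertia error can be arbitrarily small, with the command chosen accordingly. Under a sufficiently small σ-modification, solutions are trapped near that error for an open set of commands and disturbances. For the unmodified controller, under its usual gain condition, we determine the initial states from which every command is tracked, up to the equality case of one inequality. We then give a smooth redesign with one extra scalar state. Without disturbances, it tracks every command with bounded rate and acceleration from almost every initial attitude, rate and inertia estimate. It needs neither inertia bounds nor an exciting command.

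## I. Introduction

The attitude of a rigid body evolves on the special orthogonal group SO(3), where continuous state feedback cannot stabilize an attitude globally [4]. Smooth geometric controllers therefore aim at *almost-global* tracking, which may fail only on a set of initial states of measure zero. With a known inertia matrix, the error dynamics can be made autonomous. The undesired equilibria, three half-turns, are then hyperbolic and unstable, and the stable manifold theorem gives the result.

With an unknown inertia matrix, the controller is combined with a gradient update law. Koditschek [2] showed that the errors of such a system approach the limit trajectories of the nonadaptive one. Sanyal, Fosbury, Chaturvedi and Bernstein [3] and Lee [1, Remark 5] stated that their adaptive controllers remain almost global, since the half-turns are unstable. A similar inference appears in [5], for a controller that is not treated here. However, the adaptive error dynamics are time-varying, and a half-turn can carry a continuum of equilibria, indexed by the unidentified part of the inertia. The usual instability argument concerns only the one with an exact estimate.

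In this paper, we show that the other equilibria can attract, and we show how to prevent this.

1. For a class of gradient adaptive controllers, a trace condition implies that some periodic command makes an undesired attitude attracting (Proposition 3). For the adaptive law of [1], it holds for all bodies, all gains and every rank-one inertia error. It also holds for the robust law of [1] and, at suitable inertia errors, for the law of [3] without its disturbance model.
2. For the adaptive law of [1], under its usual gain condition, the Lyapunov identity is the only obstruction to such a failure, apart from an equality case (Proposition 5). Failure can occur with an exact initial estimate, or with zero initial tracking error.
3. A controller whose error function has a rotating weight matrix achieves almost-global tracking in the absence of disturbances, for every command with bounded rate and acceleration (Proposition 7).

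Limits of nonconvergent estimates were studied by Krstić [6] and Townley [7]. In those works the frozen controller may be destabilizing, but regulation succeeds. Here tracking itself fails. The mechanism is related to vibrational stabilization [8], and its proof uses the Lie saturation technique of Jurdjevic and Kupka [9].

Undesired attitudes can also be avoided by switching [10], by a discontinuous dependence on the initial state [11], or by a barrier function [12]. Compared with these, the proposed controller is smooth on the whole state space. Its use of excitation that vanishes at the target follows the idea of δ-persistent excitation [13].

Section II describes the model, Section III contains the results and proofs, and Section IV gives an explicit counterexample with a constant spin command.

## II. Attitude Dynamics of a Rigid Body

Let $R\in\mathsf{SO}(3)$ be the attitude, $\Omega\in\mathbb R^3$ the body angular velocity, and $J=J^T>0$ the unknown inertia. With a control moment $u$ and a disturbance $\Delta$,

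$$J\dot\Omega+\Omega\times J\Omega=u+\Delta,\qquad \dot R=R\hat\Omega. \tag{1}$$

Here $\hat xy=x\times y$, the inverse of the hat map is $\vee$, and

$$\hat xA+A^T\hat x=\big((\operatorname{tr}[A]I-A)x\big)^\wedge. \tag{2}$$

We write $\mathsf{Sym}$ for the symmetric $3\times3$ matrices, $\operatorname{sym}A=\frac12(A+A^T)$, and $\|A\|$, $\|A\|_F$ for the operator and Frobenius norms. The regressor $Y:\mathsf{Sym}\to\mathbb R^3$ and its Frobenius adjoint are

$$Y(\Omega,\alpha)A=A\alpha+\Omega\times A\Omega,\qquad Y^*(\Omega,\alpha)s=\operatorname{sym}\big(s\alpha^T+(s\times\Omega)\Omega^T\big).$$

Four standard facts are used below (see [14], [15] for the first three). All spaces are real and finite-dimensional.

- **(F1)** A Lie algebra of skew operators with zero center is semisimple. It equals its derived algebra, and its connected group is compact.
- **(F2)** If a subspace generates the Lie algebra of a connected Lie group, every group element is a finite product of exponentials of elements of that subspace (Chow).
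- **(F3)** Let $\chi$ be a linear vector-valued map on a semisimple Lie algebra of operators, with $\chi([S,S'])=S\chi(S')-S'\chi(S)$. Then $\chi(S)=Sy_0$ for some $y_0$ (Whitehead).
- **(F4)** If only scalars commute with a family of skew operators, the unital associative algebra generated by the family contains all operators (double commutant theorem).

## III. Geometric Tracking Control on SO(3)

A *command* is a curve $R_d(t)$ with $\dot R_d=R_d\hat\Omega_d$, where $\Omega_d$ is $C^1$ and $\Omega_d,\dot\Omega_d$ are bounded. It is called periodic if $\Omega_d$ is periodic.

### A. Attitude Error Dynamics

Let $G=\operatorname{diag}[g_1,g_2,g_3]$ have distinct positive entries, and define

$$Q=R_d^TR,\qquad e_\Omega=\Omega-Q^T\Omega_d,\qquad \alpha_d=Q^T\dot\Omega_d-e_\Omega\times Q^T\Omega_d,$$

$$\Psi=\tfrac12\operatorname{tr}[G(I-Q)],\qquad e_R=\tfrac12(GQ-Q^TG)^\vee,\qquad E=\tfrac12\big(\operatorname{tr}[Q^TG]I-Q^TG\big).$$

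By [1, Propositions 1 and 2], we have $\dot Q=Q\hat e_\Omega$, $\dot\Psi=e_R\cdot e_\Omega$, $\dot e_R=Ee_\Omega$ and $\|E\|\le\operatorname{tr}[G]/\sqrt2$. The vector $e_R$ vanishes exactly at $I$ and at the half-turns $D_i=\exp(\pi\hat e_i)$, $i=1,2,3$. The matrix $E_i=E(D_i)$ is diagonal and invertible, and its $i$-th entry is negative.

We study controllers with an inertia estimate $\bar J\in\mathsf{Sym}$ of the form

$$\begin{aligned}u&=f(Q,e_\Omega)+Y(\Omega,\alpha)\bar J, & \alpha&=\alpha_d+b(Q,e_\Omega),\\ \dot{\bar J}&=-\Gamma Y^*(\Omega,\alpha)s-\sigma(\bar J-J^\star), & s&=e_\Omega+h(Q).\end{aligned}\tag{3}$$

The maps $f,b$ are $C^1$, $h$ is smooth, and $\Gamma$ is a symmetric positive definite operator on $\mathsf{Sym}$. The constant $\sigma\ge0$ is a leakage toward a prior estimate $J^\star$. With $\tilde J=J-\bar J$, the state $z=(Q,e_\Omega,\tilde J)$ satisfies

$$\dot Q=Q\hat e_\Omega,\qquad J\dot e_\Omega=f+Jb-Y\tilde J+\Delta,\qquad \dot{\tilde J}=\Gamma Y^*s+\sigma(J-J^\star-\tilde J).\tag{4}$$

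This class contains the following laws, all with positive gains.

- **(A)** The adaptive law of [1]: $f=-k_Re_R-k_\Omega e_\Omega$, $b=0$, $h=ce_R$, $\Gamma=k_J$, $\sigma=0$.
- **(B)** The robust law of [1]: the term $-\delta^2s/(\delta\|s\|+\epsilon)$ is added to $f$ in (A), with $\sigma>0$ and $J^\star=0$. Our $\sigma$ is $k_J$ times that of [1].
- **(C)** The law of [3] without its disturbance model: $h=K_1e_R$, $b=-K_1Ee_\Omega$, $f=-K_vs-k_Re_R$, $\sigma=0$, with $K_1,K_v$ positive definite.

For (A) with $\Delta=0$, it is shown in [1] that

$$\mathcal V=\mathcal V_0(Q,e_\Omega)+\frac{\|\tilde J\|_F^2}{2k_J}\qquad\text{satisfies}\qquad \dot{\mathcal V}=-d(Q,e_\Omega),\tag{5}$$

where

$$\mathcal V_0=\tfrac12e_\Omega\cdot Je_\Omega+k_R\Psi+cJe_\Omega\cdot e_R,$$

$$d=k_\Omega\|e_\Omega\|^2+ck_R\|e_R\|^2+ck_\Omega e_\Omega\cdot e_R-cJe_\Omega\cdot Ee_\Omega.$$

The *gain condition* is that $d$ be uniformly positive definite in $(e_R,e_\Omega)$, which holds for small $c$. Barbalat's lemma then gives $e_R,e_\Omega\to0$, so $Q$ converges to $I$ or to some $D_i$. The question is which limit occurs.

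### B. Effect of Rapid Commands

A rapid change of the command exchanges velocity error with inertia error. We first describe this exchange algebraically.

Give $\mathsf{Sym}$ the inner product $\langle\theta,\theta'\rangle=\operatorname{tr}[\theta\,\Gamma^{-1}\theta']$. We consider two cases. In the first, $W=\mathbb R^3$ and $\mathcal P=\mathsf{Sym}$. In the second, $W=m^\perp$ for a unit vector $m$, and $\mathcal P$ is the orthogonal complement of $mm^T$. In both cases, an element of $\mathcal P$ that annihilates $W$ is zero.

Let $\mathcal Y=\mathbb R^3\times\mathcal P$ have the squared norm $s\cdot Js+\langle\theta,\theta\rangle$. For $v\in W$, define skew operators on $\mathcal Y$ by

$$\begin{aligned}X(v)(s,\theta)&=\big(-J^{-1}\theta v,\ \Gamma\operatorname{sym}(sv^T)\big),\\ Z(v)(s,\theta)&=\big(-J^{-1}(v\times\theta v),\ \Gamma\operatorname{sym}((s\times v)v^T)\big).\end{aligned}$$

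Let $\mathfrak k$ be the Lie algebra generated by the $X(v)$, and let $\mathsf K$ be its connected group. The *transport* along a path $\gamma:[0,1]\to W$ is the transition matrix of $y'=X(\gamma')y$.

**Proposition 1.** *The following statements hold.*

*(i) A skew operator commuting with all $X(v)$ is zero. An operator commuting with all $X(v)$ and $Z(v)$ is scalar.*

*(ii) For every $k\in\mathsf K$ and $v\in W$, there is a smooth path in $W$ from $0$ to $v$, constant near its ends, whose transport is $k$.*

*(iii) If $W=\mathbb R^3$ and $\Gamma=k_J$, then $\mathsf K$ is transitive on each sphere centered at the origin of $\mathcal Y$.*

*Proof.* (i) Let $T$ commute with all $X(v)$. For $v\ne0$, the kernel of $X(v)$ is $\{(0,\theta):\theta v=0\}$. For every $p\in\mathbb R^3$, the projection of $pp^T$ onto $\mathcal P$ lies in one of these kernels, so they span $0\times\mathcal P$. Both $T$ and its adjoint preserve this subspace. Hence $T=\operatorname{diag}[T_1,T_2]$.

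With $N=JT_1J^{-1}$, commutation gives

$$(T_2\theta)v=N\theta v\qquad(\theta\in\mathcal P,\ v\in W).\tag{6}$$

Since $T_2\theta$ is symmetric, $v'\cdot N\theta v=v\cdot N\theta v'$ for $v,v'\in W$. This extends to all $\theta\in\mathsf{Sym}$, because projection onto $\mathcal P$ does not change $\theta|_W$. Taking $\theta=pp^T$ yields

$$(N^Tv'\cdot p)(v\cdot p)=(N^Tv\cdot p)(v'\cdot p)\qquad\text{for all }p.$$

Thus any two independent vectors of $W$ are eigenvectors of $N^T$ with a common real eigenvalue $\lambda$, and $T_1-\lambda I$ has rank at most one.

If $T$ is skew, then $\lambda=0$ and $T_1$ has even rank, so $T_1=0$. If instead $T$ commutes with all $Z(v)$, then $N(v\times\theta v)=v\times N\theta v$. As $\theta v$ is arbitrary for $v\neq0$, the matrix $N$ commutes with $\hat v$ for all $v\in W$. These matrices generate $\mathfrak{so}(3)$, so $N=\lambda I$. In either case, (6) gives $T_2=\lambda I$.

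(ii) By (i) and (F1), $[\mathfrak k,\mathfrak k]=\mathfrak k$. Therefore the elements $(X(v),v)$ generate the Lie algebra of $\mathsf K\times W$. Fact (F2) provides a polygonal path with the required endpoint and transport. Reparametrizing it to pause at its vertices makes it smooth and does not change the transport.

(iii) For $P=vv'^T-v'v^T$, direct multiplication gives

$$[X(v),X(v')](s,\theta)=k_J\big(\tfrac12J^{-1}Ps,\ \operatorname{sym}(J^{-1}\theta P)\big).$$

Let $p$ be a unit eigenvector of $J$, and put $y_0=(p,0)$ and $C_v=[X(v),X(p)]$. For $w\in\mathbb R^3$ and $v,v'\perp p$,

$$X(w)y_0=k_J\big(0,\operatorname{sym}(pw^T)\big),\qquad C_vy_0=\tfrac{k_J}2(J^{-1}v,0),$$

$$[X(v'),C_v]y_0=\tfrac{k_J^2}{2}\Big(0,\ \operatorname{sym}\big(J^{-1}(vv'^T+v'v^T)\big)-(v\cdot v')J^{-1}pp^T\Big).$$

The first two families span five dimensions, including $(0,pp^T)$. The map $\theta\mapsto\operatorname{sym}(J^{-1}\theta)$ is a bijection of $\{\theta\in\mathsf{Sym}:\theta p=0\}$, so the third family adds three more. The orbit of $y_0$ is therefore open in its eight-dimensional sphere. It is compact by (F1), so it is the whole sphere. The other spheres follow by scaling. ∎

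### C. Failure of Adaptive and Robust Adaptive Attitude Tracking

If the body has no angular velocity about an axis $m$, its moment of inertia about $m$ is not identified. A motion with zero body yaw rate is an example. This one unidentified number is enough to defeat the controller.

**Assumption 2.** An attitude error $Q_*$, a unit vector $m$ and a number $a_*\ne0$ are given, with $f(Q_*,0)=b(Q_*,0)=h(Q_*)=0$. The derivative $H$ of $x\mapsto h(Q_*\exp\hat x)$ at $0$ is invertible. With derivatives evaluated at $(Q_*,0)$,

$$\kappa=\operatorname{tr}\Big[J^{-1}\big(\partial_{e_\Omega}f+(J-a_*mm^T)\,\partial_{e_\Omega}b\big)\Big]<0.\tag{7}$$

Put $A=a_*mm^T$, $z_*=(Q_*,0,A)$, and $\ell(\theta)=\langle\theta,mm^T\rangle/\langle mm^T,mm^T\rangle$.

**Proposition 3.** *Under Assumption 2, there is a smooth periodic command, with $Q_*^T\Omega_d(t)\perp m$ and $\Omega_d=0$ near $t=0$, for which (4) has the following properties.*

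*(i) If $\sigma=0$ and $\Delta=0$, then $z_*$ is Lyapunov stable, and $(Q,e_\Omega)\to(Q_*,0)$ exponentially from every initial state near $z_*$.*

*(ii) Suppose that $a_*=\ell(J-J^\star)$. For every neighborhood $O$ of $z_*$, there are a neighborhood $O'$ and $\sigma_0>0$ such that, for $0<\sigma<\sigma_0$, all solutions starting in $O'$ remain in $O$ forever. For each such $\sigma$, this persists under all disturbances, and all perturbations of $(\Omega_d,\dot\Omega_d)$, that are sufficiently small in the supremum norm.*

*Proof.* We regard the command as a control input of the variational equation, and show that it can make the transition matrix a contraction. Take $W=m^\perp$ and $\Omega_d=Q_*w(t)$ with $w(t)\in W$. Until Step 5, let $\sigma=0$ and $\Delta=0$. Then $(Q_*,0,amm^T)$ is an equilibrium for every $a$.

*Step 1: the variational equation.* Write $Q=Q_*\exp\hat x$ and $\tilde J=amm^T+\theta$ with $\theta\in\mathcal P$. To first order at $z_*$,

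$$\Omega=w+w\times x+e_\Omega,\qquad \alpha=\dot w+\dot w\times x+w\times e_\Omega+b.$$

Let $\Pi$ be the orthogonal projection onto $\mathcal P$, and put $\vartheta=\theta+\Pi(\hat xA-A\hat x)$. Then $\vartheta v=\theta v+A(v\times x)$ for $v\in W$. Also $Aw=0$, and (2) gives $A\hat w+\hat wA=a_*\hat w$. Therefore, to first order,

$$Y\tilde J=\vartheta\dot w+w\times\vartheta w+a_*\,w\times e_\Omega+Ab,$$

$$\dot\vartheta=\Gamma Y^*(w,\dot w)s+\Pi(\hat e_\Omega A-A\hat e_\Omega).$$

Use the coordinates $\xi=(x,y)\in\mathbb R^3\times\mathcal Y\cong\mathbb R^{11}$, where $y=(s,\vartheta)$ and $s=e_\Omega+Hx$. The variation of $a$ does not enter, and

$$\dot\xi=\big(F+L(w)+Z(w)+X(\dot w)\big)\xi.\tag{8}$$

Here $X$ and $Z$ act on $y$ only, and

$$L(w)\xi=\big(0,\ -a_*J^{-1}(w\times(s-Hx)),\ 0\big).$$

The matrix $F$ is constant, and its first block row is $\dot x=s-Hx$. Computing its trace in the coordinates $(x,e_\Omega,\theta)$ gives $\operatorname{tr}F=\kappa$.

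*Step 2: attainable generators.* Let $\mathcal S$ be the closure in $\mathsf{GL}(11)$ of the transition matrices of (8) over $[0,T]$, for all $T>0$ and all smooth $w$ vanishing near both ends. This is a closed semigroup containing $I$. Define

$$\mathfrak w=\{P:\exp(tP)\in\mathcal S\text{ for all }t\ge0\},\qquad \mathfrak e=\mathfrak w\cap(-\mathfrak w).$$

By the Lie product formula, $\mathfrak w$ is a closed convex cone. The space $\mathfrak e$ is the Lie algebra of the closed group $\mathcal S\cap\mathcal S^{-1}$, and conjugation by $\exp\mathfrak e$ preserves $\mathfrak w$. If $P\in\mathfrak w$ generates a bounded one-parameter group, that group returns arbitrarily close to $I$ at arbitrarily large times, so $P\in\mathfrak e$.

When a path is traversed in a time tending to zero, the transition matrix of (8) tends to its transport, with $x$ unchanged. Proposition 1(ii), applied to loops, gives $X(v)\in\mathfrak e$. It also lets us move to any $v$ with trivial transport, wait there, and return along the reversed path. Hence

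$$F+L(v)+Z(v)\in\mathfrak w.$$

The map $L$ is linear in $v$, and $Z$ is quadratic. Replacing $v$ by $\lambda v$, dividing by $\lambda^2$ and letting $\lambda\to\infty$ gives $Z(v)\in\mathfrak w$. Since $Z(v)$ is skew, it lies in $\mathfrak e$. Thus $F+\lambda L(v)\in\mathfrak w$ for all real $\lambda$, and $L(v)\in\mathfrak e$.

*Step 3: arbitrary feedback from $x$ to $y$.* Write

$$M(C,S)=\begin{bmatrix}0&0\\C&S\end{bmatrix},\qquad M^+(B)=\begin{bmatrix}0&B\\0&0\end{bmatrix}.$$

We claim that $M(C,0)\in\mathfrak e$ for every $C$. The space of $C$ with this property is invariant under left multiplication by $X(v)$ and $Z(v)$, as is seen by taking brackets. By Proposition 1(i) and (F4), it is invariant under left multiplication by every operator on $\mathcal Y$. It therefore consists of all maps that vanish on some subspace of $\mathbb R^3$. Let $x_0$ belong to that subspace.

The elements $M(C,S)\in\mathfrak e$ with $S$ skew form a Lie algebra, which contains $X(v)$ and $L(v)$. Their blocks $S$ form a semisimple Lie algebra, by Proposition 1(i) and (F1). On it, $\chi(S)=Cx_0$ is well defined by the choice of $x_0$, and it satisfies the identity in (F3). Hence $Cx_0=Sy_0$ for a fixed $y_0$.

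Applied to $X(v)$, this gives $X(v)y_0=0$ for all $v\in W$, so $y_0=0$. Applied to $L(v)$, it then gives $a_*\,v\times Hx_0=0$ for all $v\in W$. Since $a_*\ne0$ and $H$ is invertible, $x_0=0$. The claim follows.

*Step 4: all traceless generators.* Let $\iota x=(x,0)\in\mathcal Y$, $B_0(s,\vartheta)=s$, and $N=M(\iota,0)$. Then

$$\exp(\lambda N)F\exp(-\lambda N)=F+\lambda[N,F]-\lambda^2NFN\in\mathfrak w.$$

By Step 3, $NFN\in\mathfrak e$. Removing this term and letting $\lambda\to\pm\infty$ gives $[N,F]\in\mathfrak e$. Removing the lower left block of $[N,F]$ leaves $\Lambda=\operatorname{diag}[-I,I,0]\in\mathfrak e$, in the coordinates $(x,s,\vartheta)$. Consequently,

$$M^+(B_0)=\lim_{\lambda\to\infty}e^{-2\lambda}\exp(-\lambda\Lambda)F\exp(\lambda\Lambda)\in\mathfrak w.$$

The element $M^+(B_0)-N\in\mathfrak w$ generates the periodic flow $\dot x=s$, $\dot s=-x$, $\dot\vartheta=0$. So it lies in $\mathfrak e$, and hence $M^+(B_0)\in\mathfrak e$. Brackets with $X(v)$ and $Z(v)$, together with (F4) and the surjectivity of $B_0$, show that $M^+(B)\in\mathfrak e$ for every $B$.

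The two off-diagonal blocks generate $\mathfrak{sl}(11)$, so $\mathfrak{sl}(11)\subset\mathfrak e$. Subtracting the traceless part of $F$ gives $(\kappa/11)I\in\mathfrak w$. Since $\kappa<0$, we obtain $\frac14I\in\mathcal S$. Thus some smooth $w$ on an interval $[0,T]$, vanishing near its ends, has a transition matrix of norm less than $\frac12$. We extend this $w$ periodically.

*Step 5: the nonlinear system.* Under the hypotheses of (i) or (ii), the coordinate $a=\ell(\tilde J)$ satisfies

$$\dot a=\frac{(m\cdot s)(m\cdot\alpha)+(m\cdot(s\times\Omega))(m\cdot\Omega)}{\langle mm^T,mm^T\rangle}-\sigma(a-a_*).$$

The first term is $O(\|\xi\|^2)$, because $s$, $m\cdot\alpha$ and $m\cdot\Omega$ vanish at $\xi=0$. Over one period, $\|\xi(t)\|=O(\|\xi(0)\|+\sigma)$. Hence, near $z_*$ and for small $\sigma$, the period map satisfies

$$\|\xi^+\|\le\tfrac12\|\xi\|+C\sigma,\qquad |a^+-a_*|\le e^{-\sigma T}|a-a_*|+C(\|\xi\|^2+\sigma^2).$$

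If $e^{-\sigma T}\ge\frac34$, the function $\mathcal N=4C\|\xi\|^2+|a-a_*|$ therefore obeys

$$\mathcal N^+\le e^{-\sigma T}\mathcal N+C'\sigma^2.$$

For $\sigma=0$, small sublevel sets of $\mathcal N$ are invariant, and $\|\xi\|$ is at least halved in each period. This proves (i).

For (ii), fix a small $r>0$. For all sufficiently small $\sigma>0$, we have $e^{-\sigma T}r+C'\sigma^2<r$. The compact set $\{\mathcal N\le r\}$ is then mapped into its interior, and its trajectories stay in $O$ during the period. By Gronwall's inequality, both properties persist in every period under uniformly small perturbations of the vector field. ∎

**Remark 4.** For each of the laws (A)–(C), the matrix $H$ is invertible at every half-turn $Q_*=D_i$.

- For (A), $\kappa=-k_\Omega\operatorname{tr}[J^{-1}]$. Part (i) applies for all $J$, all gains, all $m$ and all $a_*\ne0$. This disproves the almost-global claim of [1, Remark 5].
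- For (B), $\kappa=-(k_\Omega+\delta^2/\epsilon)\operatorname{tr}[J^{-1}]$, and part (ii) applies with $a_*=m\cdot Jm$.
- For (C), $\kappa=-\operatorname{tr}[J^{-1}K_v+H]+a_*\,m\cdot HJ^{-1}m$. An invertible $3\times3$ matrix is not skew, so $\kappa<0$ for suitable $m$ and $a_*$.

Replacing $\Psi$ in (A) by another Morse function does not help, since Assumption 2 holds at each of its critical points. Nor does a parameter projection that is inactive near $J$, since $a_*$ can be arbitrarily small. By Liouville's formula, (7) is also necessary for exponential stability of (8). The proof gives no bound on the size of the command.

### D. Region of Attraction Common to All Commands

We now determine which initial states can be led to a half-turn under (A). For a piecewise $C^1$ path $Q_p:[0,T]\to\mathsf{SO}(3)$, write $\dot Q_p=Q_p\hat v_p$. Define

$$\mathcal C_i(Q_0)=\inf\ \sup_{0\le t\le T}\Big\{\mathcal V_0(Q_p(t),v_p(t))+\int_0^td(Q_p,v_p)\,dt'\Big\},$$

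where the infimum is over all $T>0$ and all such paths from $Q_0$ to $D_i$. This is the least initial value of $\mathcal V$ for which (5) does not forbid reaching $D_i$.

**Proposition 5.** *Consider (A) with the gain condition and $\Delta=0$. Let $z_0$ be an initial state with attitude error $Q_0$.*

*(i) If $\mathcal V(z_0)<\mathcal C_i(Q_0)$, no command makes $Q(t)\to D_i$.*

*(ii) If $\mathcal V(z_0)>\mathcal C_i(Q_0)$, there is a smooth, eventually periodic command, with $\Omega_d=0$ near $t=0$, under which $(Q,e_\Omega)\to(D_i,0)$ exponentially from every initial state near $z_0$.*

*In particular, with $\mathcal C=\min_i\mathcal C_i$, the set of initial states from which every command is tracked contains $\{\mathcal V<\mathcal C\}$ and is contained in $\{\mathcal V\le\mathcal C\}$.*

*Proof.* (i) Along any solution, (5) gives $\mathcal V_0+\int_0^td\le\mathcal V(z_0)$. Suppose that $Q\to D_i$, and recall that $e_\Omega\to0$. Stop the solution at a large time $t$, and append a shortest geodesic of unit duration from $Q(t)$ to $D_i$. The resulting path has cost at most $\mathcal V(z_0)+o(1)$. Hence $\mathcal C_i(Q_0)\le\mathcal V(z_0)$.

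(ii) Let $\mathcal R$ be the closure of the set of states reachable from $z_0$ by smooth commands with $\Omega_d=0$ near both ends. By continuous dependence, each such command maps $\mathcal R$ into itself. Also, $\mathcal R$ lies in the compact set $\{\mathcal V\le\mathcal V(z_0)\}$.

Take $W=\mathbb R^3$ and $y=(s,\tilde J)$, with $s=e_\Omega+ce_R$. Then

$$\mathcal V=\tfrac12\|y\|_{\mathcal Y}^2+k_R\Psi-\tfrac{c^2}2e_R\cdot Je_R.$$

Starting at $(Q_1,y)\in\mathcal R$, apply $\Omega_d(t)=Q_1\gamma(t/\eta)$ for a loop $\gamma$ based at $0$. In the time $t/\eta$, system (4) converges as $\eta\to0$ to $Q'=0$, $y'=X(\gamma')y$. By Proposition 1(ii) and (iii), we may therefore *jump*, within $\mathcal R$, to any state with the same $Q$ and the same $\mathcal V$. In particular, we may reset $e_\Omega$ to any $v$ with $\mathcal V_0(Q,v)\le\mathcal V$.

Choose a path whose cost is at most $\mathcal V(z_0)-\mu$, with $\mu>0$. Take a partition of $[0,T]$ that contains the discontinuities of $v_p$. At each node $t_k<T$, reset $e_\Omega$ to $v_p(t_k^+)$, and then apply $\Omega_d=0$ until the next node.

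Between nodes, $\dot e_\Omega$ is bounded independently of the partition. So, as long as the resets are possible, $e_\Omega=v_p+o(1)$ as the mesh tends to zero. Integration gives

$$Q=Q_p+o(1),\qquad \mathcal V=\mathcal V(z_0)-\int_0^td(Q_p,v_p)\,dt'+o(1),$$

uniformly in the number of steps performed. At the next node, $\mathcal V-\mathcal V_0(Q,v_p)\ge\mu-o(1)$. By induction, all resets are possible for a fine partition.

Since $\mathcal V_0(D_i,v)\ge k_R\Psi(D_i)$, the final value of $\mathcal V$ is at least $k_R\Psi(D_i)+\mu-o(1)$. Make one more jump, to $e_\Omega=0$ and $\tilde J$ a positive multiple of $mm^T$ for a fixed unit vector $m$. Letting the mesh tend to zero shows that $(D_i,0,a_*mm^T)\in\mathcal R$ for some $a_*>0$.

Hence a smooth command carries $z_0$, and with it a neighborhood of $z_0$, into the open set given by Proposition 3(i). We continue with the periodic command of that proposition. ∎

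**Remark 6.** Suppose that the initial estimate is exact. Then (ii) applies at every $Q_0$ when $\|e_\Omega(0)\|$ is large, and at $Q_0=D_i$ whenever $e_\Omega(0)\ne0$. Thus switching adaptation on can destroy the almost-global property of a correctly tuned controller.

Suppose instead that the initial tracking error is zero. The threshold is then $\|\tilde J(0)\|_F^2=2k_J\,\mathcal C(I)$. We have $\mathcal C(I)\ge k_R\min_i\Psi(D_i)$, and a rotation about $e_i$ at speed $\sqrt c$ shows that the difference is $O(\sqrt c)$ as $c\to0$. The elementary sublevel estimate of the region of attraction is therefore asymptotically sharp for these states.

### E. Almost-Global Adaptive Attitude Tracking

The failure above uses an inertia error that survives at a half-turn. We remove it by making the undesired critical points move, so that following one of them identifies the inertia. The minimum of the error function stays fixed.

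Let $n=(1,1,1)/\sqrt3$ and $\omega_0>0$, and define

$$\dot\tau=5\sqrt{\omega_0^2+\|\Omega_d\|^2},\quad\tau(0)=0,\qquad \phi=\pi\sin\tau,\qquad U=\exp(\phi\hat n),\qquad \nu=\dot\phi\,n.$$

These signals depend only on the command. We replace $G$ by $UGU^T$, which amounts to setting

$$\tilde Q=U^TQU,\qquad \tilde e_R=Ue_R(\tilde Q),\qquad \Omega_r=Q^T(\Omega_d+\nu)-\nu-c\tilde e_R,\qquad s=\Omega-\Omega_r.$$

The proposed controller is

$$\begin{aligned}u&=-k_R\tilde e_R-k_\Omega s+Y(\Omega,\dot\Omega_r)\bar J,\\ \dot{\bar J}&=-\Gamma Y^*(\Omega,\dot\Omega_r)s-\sigma(\bar J-J^\star).\end{aligned}\tag{9}$$

The derivative $\dot\Omega_r$ is a smooth function of $Q,\Omega,\Omega_d,\dot\Omega_d,\tau$, so no acceleration is measured.

**Proposition 7.** *Fix any $J$, any $\Gamma$, any positive $k_R,k_\Omega,c,\omega_0$, and any command. The controller (9) has the following properties.*

*(i) Let $\sigma=0$ and $\Delta=0$. Then the equilibrium $(Q,s,\tilde J)=(I,0,0)$ is stable, and $\Omega,\bar J,u$ are bounded along every solution. For almost every $(R(0),\Omega(0),\bar J(0))$,*

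$$Q\to I,\qquad e_\Omega\to0,\qquad u-Y(\Omega_d,\dot\Omega_d)\bar J\to0.$$

*(ii) For every $B>0$ there is $r>0$ with the following property. If $0\le\sigma\le r$ and $\Delta$ is a continuous function of time with $\|\Delta\|\le r$, then the initial states whose solutions eventually remain in one of the sets*

$$\Sigma_i=\{\|\tilde Q-D_i\|+\|s\|\le r,\ \|\tilde J\|\le B\}$$

*form a set of measure zero.*

*Proof.* Differentiating $\tilde Q$ and substituting (9) into (1), we obtain

$$\dot{\tilde Q}=\tilde Q\big(U^T(s-c\tilde e_R)\big)^\wedge,\qquad J\dot s=-k_R\tilde e_R-k_\Omega s-Y\tilde J+\Delta.\tag{10}$$

For $\sigma=0$ and $\Delta=0$, the function $\mathcal U=\frac12s\cdot Js+k_R\Psi(\tilde Q)+\frac12\langle\tilde J,\tilde J\rangle$ satisfies

$$\dot{\mathcal U}=-k_\Omega\|s\|^2-ck_R\|\tilde e_R\|^2.\tag{11}$$

We prove (ii) first. Constants in $O(r)$ depend on $B$ and the fixed data, but not on time.

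*Step 1: remaining in $\Sigma_i$ forces $\tilde J=O(r)$.* From (10),

$$\frac d{dt}\big[R(Js+\tilde J\Omega_r)\big]=R\big(-k_R\tilde e_R-k_\Omega s+\Delta+\dot{\tilde J}\Omega_r+\Omega\times\bar Js\big).\tag{12}$$

Consider a solution that lies in $\Sigma_i$ during a window $2\pi k\le\tau\le2\pi(k+1)$. The window lasts at most $2\pi/(5\omega_0)$. On it, $\tilde J=\Theta+O(r)$ for a constant $\Theta$, and (12) shows that $R\Theta\Omega_r$ varies by $O(r)$.

At $\phi=0,\pm2\pi/3$, the matrix $U$ permutes the coordinate axes cyclically. So, for each $j\in\{1,2,3\}$, the window contains two instants $t_\pm$ at which

$$UD_iU^T=D_j,\qquad \dot\phi(t_\pm)=\pm\lambda_\pm,\qquad |\tau(t_+)-\tau(t_-)|\le\pi.$$

At these instants $|\cos\tau|\ge\sqrt5/3$, so $\lambda_\pm\ge10\max\{\omega_0,\|\Omega_d(t_\pm)\|\}$. Put $\eta_j=D_jn-n$, which has norm $\sqrt{8/3}$. Then $R(t_\pm)=R_d(t_\pm)D_j+O(r)$ and $\Omega_r(t_\pm)=\omega_\pm+O(r)$, where

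$$\omega_\pm=D_j\Omega_d(t_\pm)\pm\lambda_\pm\eta_j,\qquad \|\omega_\pm\|\le1.74\,\lambda_\pm.$$

Since $\|\Omega_d\|\le\dot\tau/5$, we have $\|R_d(t_+)-R_d(t_-)\|\le\pi/5$. The near-conservation of $R\Theta\Omega_r$ therefore gives

$$\|\Theta(\omega_+-\omega_-)\|\le\tfrac\pi5\|\Theta\|\min_\pm\|\omega_\pm\|+O(r).$$

Dividing by $\lambda_++\lambda_-$ yields

$$\|\Theta\eta_j\|\le\big(0.1+1.74\tfrac{\pi}{10}\big)\|\Theta\|+O(r)\le0.65\|\Theta\|+O(r).$$

On the other hand, $\sum_j\eta_j\eta_j^T=\frac43(I+3nn^T)$, so $\|\Theta\eta_j\|\ge\frac23\|\Theta\|$ for some $j$. Hence $\Theta=O(r)$.

*Step 2: a cone argument.* Use the coordinates $\zeta=(x,s,\tilde J)$ with $\tilde Q=D_i\exp\hat x$. The quadratic part of $\mathcal U$ is

$$q(\zeta)=\tfrac{k_R}2x\cdot E_ix+\tfrac12s\cdot Js+\tfrac12\langle\tilde J,\tilde J\rangle.$$

By (11), along the linearization at $\zeta=0$ with $\sigma=0$, we have $\dot q=-k_\Omega\|s\|^2-ck_R\|E_ix\|^2$.

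Let $T$ be the start of a window, and now let $\zeta$ be the difference of two solutions that lie in $\Sigma_i$ for all $t\ge T$. By Step 1, both solutions are within $O(r)$ of the origin. The disturbance cancels, so $\zeta$ obeys the linearized equation with its coefficient matrix perturbed by $O(r)$.

Where $q(\zeta)<0$, we have $\|\zeta\|\le C\|x\|$. As $E_i$ is invertible, for small $r$ there are $\mu,\mu'>0$ such that in this cone

$$\dot q\le-\mu\|\zeta\|^2\le\mu'q.$$

A negative value of $q$ would thus grow without bound, which is impossible. Hence $q(\zeta(T))\ge0$.

The states at time $T$ whose solutions stay in $\Sigma_i$ form a closed set. Since $q(e_i,0,0)<0$, this set meets each line parallel to $(e_i,0,0)$ at most once. It has measure zero by Fubini's theorem, and so does its preimage under the flow from time $0$. The union over all windows and all $i$ proves (ii).

*Step 3: proof of (i).* Equation (11) gives stability and the boundedness of $s$ and $\tilde J$. Since $\nu$ and $\dot\nu$ are bounded, so are $\Omega_r,\Omega,\dot\Omega_r$ and $u$. Barbalat's lemma gives $s,\tilde e_R\to0$, so $\tilde Q$ converges to $I$ or to some $D_i$. Applying (ii) for every positive integer $B$ shows that the second case has measure zero.

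In the first case $Q\to I$, and

$$\Omega_r-\Omega_d=(Q^T-I)(\Omega_d+\nu)-c\tilde e_R\to0.$$

Thus $e_\Omega\to0$, and $\dot Q,\dot{\tilde e}_R\to0$. Differentiating the same identity gives $\dot\Omega_r-\dot\Omega_d\to0$. The statement about $u$ follows from (9). ∎

**Remark 8.** The last limit in (i) shows that no probing moment remains once the command is tracked. The estimate need not converge to $J$. Part (ii) excludes trapping near the undesired critical points under small leakage and small time-dependent disturbances. It does not give an ultimate bound on the tracking error in that case.

## IV. Numerical Example

The commands in Proposition 3 come from an existence argument. Here we show by direct calculation that (A) can fail for a constant spin. Let

$$J=I,\qquad G=\operatorname{diag}[2,8,10],\qquad k_R=k_\Omega=1,\qquad c=0.05,\qquad k_J=0.04.$$

These values satisfy both the gain condition and the bound on $c$ in [1, Proposition 4]. Use the orthonormal basis $p_1=(e_1+e_3)/\sqrt2$, $p_2=e_2$, $p_3=(e_3-e_1)/\sqrt2$. In this basis,

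$$E_2=\begin{bmatrix}1&0&2\\0&-6&0\\2&0&1\end{bmatrix}.$$

Command $\Omega_d=D_2w$ with $w=10p_3$. The states $(D_2,0,\tilde J)$ with $w\times\tilde Jw=0$ form a four-dimensional family of equilibria. In the same basis, choose

$$\bar J=\operatorname{diag}[11.61,\ 14.94,\ 17.55],\qquad \tilde J=I-\bar J=\operatorname{diag}[a_1,a_2,a_3].$$

Coordinates transverse to the family are $x$, $e_\Omega$ and $\rho=w\times\tilde Jw\in p_3^\perp$. Linearizing (4) and using (2) gives

$$\ddot x+(I+\beta\hat p_3)\dot x+(E_2+S)x+\rho=0,\qquad \dot\rho=\gamma(I-p_3p_3^T)(\dot x+cE_2x),$$

where

$$\beta=\|w\|(a_1+a_2-a_3)=-80,\qquad \gamma=\tfrac12k_J\|w\|^4=200,$$

$$S=\|w\|^2\operatorname{diag}[a_3-a_2,\ a_3-a_1,\ 0]=\operatorname{diag}[-261,-594,0].$$

The characteristic polynomial is

$$\det\begin{bmatrix}\lambda^3+\lambda^2-60\lambda+10&80\lambda^2&2\lambda+20\\-80\lambda^2&\lambda^3+\lambda^2-400\lambda-60&0\\2&0&\lambda^2+\lambda+1\end{bmatrix},$$

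which equals

$$\lambda^8+3\lambda^7+5944\lambda^6+5433\lambda^5+29377\lambda^4+22996\lambda^3+24510\lambda^2+15240\lambda+1800.$$

The first column of its Routh table, rounded to integers, is

$$1,\ 3,\ 4133,\ 5417,\ 4178,\ 12863,\ 3612,\ 6495,\ 1800.$$

All eight transverse eigenvalues therefore have negative real parts. Near this equilibrium the transverse coordinates decay exponentially, while the other four change at a rate bounded by a multiple of their norm. Consequently, an open set of initial states converges to a spin at the commanded rate with a permanent attitude error of 180°.

## V. Conclusion

Almost-global attitude tracking does not carry over from a geometric controller to its standard adaptive version. The command can use one unidentified inertia parameter to make a half-turn attracting, and a small σ-modification makes the resulting trap robust to perturbations. For the adaptive law of [1], the Lyapunov identity determines the vulnerable initial states up to an equality case. In the absence of disturbances, the smooth controller (9) recovers almost-global tracking for every command with bounded rate and acceleration.

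## References

[1] T. Lee, "Robust adaptive geometric tracking controls on SO(3) with an application to the attitude dynamics of a quadrotor UAV," arXiv:1108.6031, 2011.

[2] D. E. Koditschek, "Application of a new Lyapunov function to global adaptive attitude tracking," *Proc. IEEE Conf. Decision and Control*, 1988.

[3] A. Sanyal, A. Fosbury, N. Chaturvedi, and D. S. Bernstein, "Inertia-free spacecraft attitude tracking with disturbance rejection and almost global stabilization," *J. Guidance, Control, and Dynamics*, vol. 32, 2009.

[4] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Systems & Control Letters*, vol. 39, 2000.

[5] E. Espíndola and Y. Tang, "Attitude tracking for rigid bodies using vector and biased gyro measurements," arXiv:2208.02437, 2022.

[6] M. Krstić, "Invariant manifolds and asymptotic properties of adaptive nonlinear stabilizers," *IEEE Trans. Automatic Control*, vol. 41, 1996.

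[7] S. Townley, "An example of a globally stabilizing adaptive controller with a generically destabilizing parameter estimate," *IEEE Trans. Automatic Control*, vol. 44, 1999.

[8] S. M. Meerkov, "Principle of vibrational control: theory and applications," *IEEE Trans. Automatic Control*, vol. 25, 1980.

[9] V. Jurdjevic and I. Kupka, "Control systems on semi-simple Lie groups and their homogeneous spaces," *Ann. Inst. Fourier*, vol. 31, 1981.

[10] C. G. Mayhew and A. R. Teel, "Synergistic hybrid feedback for global rigid-body attitude tracking on SO(3)," *IEEE Trans. Automatic Control*, vol. 58, 2013.

[11] T. Lee, D. E. Chang, and Y. Eun, "Semi-global attitude controls bypassing the topological obstruction on SO(3)," arXiv:1708.07649, 2017.

[12] X. Shao et al., "Composite adaptive control for anti-unwinding attitude maneuvers: an exponential stability result without persistent excitation," arXiv:2108.09901, 2021.

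[13] E. Panteley, A. Loría, and A. R. Teel, "Relaxed persistency of excitation for uniform asymptotic stability," *IEEE Trans. Automatic Control*, vol. 46, 2001.

[14] J. Hilgert and K.-H. Neeb, *Structure and Geometry of Lie Groups*. Springer, 2012.

[15] V. Jurdjevic, *Geometric Control Theory*. Cambridge University Press, 1997.
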